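# Sketched polynomial Krylov methods for Lyapunov equations: convergence from the embedding property alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Palitta, Schweitzer and Simoncini for the sketched Arnoldi method for Lyapunov equations assumes that the sketched projected matrix is negative definite, and its rate depends on the field of values of that matrix. We first show that, up to a larger prefactor, the field of values of the coefficient matrix alone determines the rate. We then remove the assumption altogether. If the embedding has distortion at most $c_0/((1+b)^9+\log\kappa)$, where $\kappa$ is a condition number and $b$ measures nonsymmetry, then every run of consecutive steps of an explicit length contains one at which the projected matrix is stable. At that step the error is within an iteration-independent factor of the full Arnoldi error. The result is deterministic and concerns the unmodified method. The logarithm is sharp: for a symmetric matrix, a distortion of order $1/\log\kappa$ can make the projected equation unsolvable at every step from some point on. A power of $b$ is necessary as well.

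## 1. Introduction

Randomized sketching has become a common way of lowering the cost of orthogonalization in Krylov subspace methods [5, 9, 13, 15]. Palitta, Schweitzer and Simoncini [12] brought it to linear matrix equations. Their convergence analysis concerns the Lyapunov equation

$$AX+XA^\top+cc^\top=0,\qquad A\in\mathbb R^{n\times n},\quad c\in\mathbb R^n,\quad \|c\|=1,\tag{1.1}$$

where $A$ is negative definite, that is, its field of values $W(A)$ lies in the open left half-plane. We have chosen the sign in (1.1) so that $X$ is positive semidefinite.

Let $X_d^{\rm sk}$ and $\widehat M_d$ be the approximate solution and the projected matrix after $d$ steps with an $\varepsilon$-subspace embedding. Theorem 4.6 of [12] assumes that $\widehat M_d$ is negative definite and that a compact convex set $\mathbb E$ in the left half-plane contains both $W(A)$ and $W(\widehat M_d)$. It gives

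$$\|X-X_d^{\rm sk}\|\le 2\eta_\varepsilon\sum_{k\ge d}\int_0^\infty e^{\tau\alpha_{\max}}|f_k(\tau)|\,d\tau .\tag{1.2}$$

Here $f_k(\tau)$ are the Faber coefficients of $e^{\tau z}$ on $\mathbb E$, $\alpha_{\max}$ is the largest real part in the two fields of values, and $\eta_\varepsilon$ depends only on $\varepsilon$. Sketching can move the field of values by about $\varepsilon\|A\|$, so the assumption is restrictive. The refinement in [12] through an effective field of values requires certain entries of Schur vectors to vanish exactly, and it still involves the sketched matrix.

Later work has approached this difficulty from several sides. Grigori, Kressner, Shao and Simunec [8] restore similarity with the standard Arnoldi matrix, at the price of a least-squares problem with the whole basis. Zhang and Xue [16] carry the Faber series approach over to sketched rational Krylov spaces. Zhou and Tisseur [17] describe how an individual Ritz value moves under a Gaussian sketch. For a single linear system, sketched FOM and sketched GMRES are related in the same way as their classical versions [3]. The argument of Chen and Meurant [4] therefore shows that *some* FOM iterate is nearly optimal. We borrow the idea of looking for good steps. Equation (1.1), however, involves the shifted systems for all imaginary shifts, and a single step has to be good for all of them.

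Our goal is a theory with no hypothesis on $\widehat M_d$ and none on the distribution of the sketch. It uses the quantities

$$\alpha=\min_{\lambda\in W(A)}|\Re\lambda|,\qquad \kappa=\frac{\|A\|}{\alpha},\qquad b=\max_{\lambda\in W(A)}\frac{|\Im\lambda|}{\sqrt{\alpha|\Re\lambda|}},\qquad \Lambda=(1+b)^9+\log\kappa .$$

The number $b$ is finite for every negative definite $A$ and vanishes for symmetric $A$. In convection-diffusion problems it plays the role of a Péclet number.

Theorem 4.5 improves (1.2) in two ways. Under the assumption of [12], the set $\mathbb E$ needs to contain only $W(A)$. If instead $\varepsilon\Lambda$ is below an absolute constant, no assumption on $\widehat M_d$ is needed: stable, quasi-optimal steps occur with bounded gaps. For comparison, the embedding property can guarantee the assumption of [12] only if $\varepsilon=O(\kappa^{-1/2})$, even for symmetric $A$ (Example 4.1). For bounded $b$, the admissible distortion thus grows from $\kappa^{-1/2}$ to $1/\log\kappa$. Theorem 4.7 shows that this order is optimal.

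Section 2 collects the Arnoldi relations, and Section 3 compares the sketched and the full approximation at a fixed step. Section 4 proves that good steps exist, derives the main theorem and establishes its sharpness. Section 5 concludes. Appendix A contains an auxiliary result on nested Galerkin approximations.

We work in exact arithmetic. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and a matrix is *stable* if its eigenvalues have negative real parts. Rows, columns and unit vectors $e_j$ are numbered from $0$. Short vectors are padded with zeros, and $\Pi_d$ projects onto the coordinates $0,\dots,d-1$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

## 2. Background material

### 2.1. The Arnoldi relation

Fix $D\ge1$ such that $\mathcal K_{D+1}(A,c)$ has dimension $D+1$. The Arnoldi process gives an orthonormal basis $u_j=p_j(A)c$, $0\le j\le D$, where $p_j$ is a real polynomial of degree $j$ and $p_0=1$. With $U_d=[u_0,\dots,u_{d-1}]$,

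$$AU_d=U_dH_d+h_du_de_{d-1}^\top,\qquad 0<h_d\le\|A\|,\qquad 1\le d\le D.\tag{2.1}$$

Let $T=(U_{D+1}^\top AU_{D+1})^\top$. Its leading sections are $T_d=H_d^\top$, and $W(T_d)\subseteq W(T)\subseteq W(A)$. Hence $\|(z-T_d)^{-1}\|\le1/\delta(z)$, where $\delta(z)=\operatorname{dist}(z,W(A))$. Since $|\Im\lambda|\le b|\Re\lambda|$ on $W(A)$,

$$\delta(z)\ge\max\{\alpha,\ |z|/(1+b)\}\qquad(\Re z\ge0).\tag{2.2}$$

Put $P_d(z)=(p_0(z),\dots,p_{d-1}(z))^\top$ and $K_d(z)=\|P_d(z)\|^2$. In terms of polynomials, (2.1) reads $(z-T_d)P_d(z)=h_dp_d(z)e_{d-1}$. For $z\notin W(A)$ we therefore have $p_d(z)\neq0$ and

$$w_d(z):=\frac{P_d(z)}{p_d(z)}=h_d(z-T_d)^{-1}e_{d-1},\qquad \frac{K_{d+1}(z)}{K_d(z)}=1+\|w_d(z)\|^{-2}.\tag{2.3}$$

Let $\Phi$ map the exterior of $W(A)$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Set

$$\rho_0=\Phi(0),\qquad \rho=\Phi(\alpha),\qquad L=\lceil 2/\log\rho_0\rceil .$$

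We shall use

$$|\Phi(z)|\ge\Phi(x)\quad(\Re z\ge x\ge0),\qquad\qquad \rho\le\rho_0^2.\tag{2.4}$$

Both facts follow from the classical convexity criterion $\Re(1+w\Psi''(w)/\Psi'(w))>0$ for $\Psi=\Phi^{-1}$. It says that the level curves of $|\Phi|$ are convex. They are also symmetric about the real axis, which gives the first inequality. It further makes $r\mapsto\Psi(e^r)$ convex for $r>0$. Thus $\log\Phi$ is concave on $[-\alpha,\infty)$ and vanishes at $-\alpha$, which gives the second.

**Lemma 2.1.** *Let $z,\zeta\notin W(A)$ and $R=(1+|z-\zeta|/\delta(z))^2$. For $1\le d\le D$ and $1\le l\le l'\le D+1$,*

$$\|w_d(z)\|^2\le R\|w_d(\zeta)\|^2,\qquad \frac{K_{l'}(\zeta)}{K_l(\zeta)}\le\Big(\frac{K_{l'}(z)}{K_l(z)}\Big)^{R},\tag{2.5}$$

$$K_{l'}(z)\ge\tfrac19|\Phi(z)|^{2(l'-l)}K_l(z).\tag{2.6}$$

*Proof.* The identity $w_d(z)=(I+(\zeta-z)(z-T_d)^{-1})w_d(\zeta)$ gives the first inequality. The second follows from it, from (2.3), and from $1+Rx\le(1+x)^R$.

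Inequality (2.6) is the GMRES estimate of Beckermann [1], whose proof we recall. By Cauchy–Schwarz, $K_l(z)^{-1/2}$ is the minimum of $\|r(A)c\|$ over polynomials with $\deg r<l$ and $r(z)=1$. The Faber polynomials $\Phi_k$ of the convex set $W(A)$ satisfy $\|\Phi_k(A)\|\le2$ by [1] and $|\Phi_k(z)-\Phi(z)^k|\le1$ by [10]. Let $k=l'-l$. If $|\Phi(z)|^k>3$, multiply the optimal $r$ by $\Phi_k/\Phi_k(z)$, whose norm at $A$ is at most $3|\Phi(z)|^{-k}$. Otherwise (2.6) is trivial. ∎

### 2.2. Subspace embeddings

From now on $S\in\mathbb R^{s\times n}$ is any matrix such that, for some $0\le\varepsilon<1$,

$$(1-\varepsilon)\|v\|^2\le\|Sv\|^2\le(1+\varepsilon)\|v\|^2\qquad\text{for all }v\in\mathcal K_{D+1}(A,c).\tag{2.7}$$

Define

$$\widehat\varepsilon=\varepsilon\sqrt{\tfrac{1+\varepsilon}{1-\varepsilon}},\qquad \gamma_d=(SU_d)^\dagger Su_d,\qquad q_d=p_d-\gamma_d^\top P_d,\qquad \widetilde u_d=q_d(A)c=u_d-U_d\gamma_d,$$

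with $\gamma_0=0$. The vectors $S\widetilde u_d$ are mutually orthogonal. Each $\gamma_d$ has norm $O(\varepsilon)$, but much more is true: all of them are cut from a single matrix of small norm.

**Lemma 2.2.** *There is $F\in\mathbb R^{(D+1)\times(D+1)}$ with $\|F\|\le\widehat\varepsilon$ and $\gamma_d=\Pi_dFe_d$ for all $d\le D$.*

*Proof.* Let $G=(SU_{D+1})^\top SU_{D+1}$, so that $\|G-I\|\le\varepsilon$. Let $N$ have columns $e_d-\gamma_d$. The matrix $N^\top GN$ is diagonal, with entries $\|S\widetilde u_d\|^2\le\|Su_d\|^2\le1+\varepsilon$. Hence $\|N\|^2\le(1+\varepsilon)/(1-\varepsilon)$. Put $F=(G-I)N$. The normal equations for $\gamma_d$ read $\Pi_dGNe_d=0$, so $\Pi_dFe_d=-\Pi_dNe_d=\gamma_d$. ∎

### 2.3. The sketched Arnoldi relation

As in [12, 13], sketching changes only the last column of $H_d$:

$$M_d:=(SU_d)^\dagger SAU_d=H_d+h_d\gamma_de_{d-1}^\top,\qquad AU_d=U_dM_d+h_d\widetilde u_de_{d-1}^\top .\tag{2.8}$$

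Consequently,

$$P_d(z)^\top(z-M_d)=h_dq_d(z)e_{d-1}^\top .\tag{2.9}$$

Since $M_d$ is an unreduced Hessenberg matrix, its eigenvalues are exactly the zeros of $q_d$.

The algorithm of [12] works in a basis $\widehat U_d=U_dZ_d$ for which $S\widehat U_d$ has orthonormal columns. Its projected matrix is $\widehat M_d=Z_d^{-1}M_dZ_d$, and (2.7) gives $\|Z_d\|\|Z_d^{-1}\|\le\sqrt{(1+\varepsilon)/(1-\varepsilon)}$.

## 3. Sketched Krylov methods for the Lyapunov equation

The full and the sketched approximations are $X_d^{\rm full}=U_dY_dU_d^\top$ and $X_d^{\rm sk}=U_d\widetilde Y_dU_d^\top$, where

$$H_dY_d+Y_dH_d^\top+e_0e_0^\top=0,\qquad M_d\widetilde Y_d+\widetilde Y_dM_d^\top+e_0e_0^\top=0.\tag{3.1}$$

The change of basis $Z_d$ shows that $X_d^{\rm sk}$ is the iterate of [12], whatever truncation length is used there. We denote the residuals in (1.1) by $R_d^{\rm full}$ and $R_d^{\rm sk}$. If $M_d$ is stable, then $\widetilde Y_d$ exists, is unique and is positive semidefinite.

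The quality of a step will be measured by

$$\Theta_d=\sup_{\Re z\ge0}\Big|\frac{p_d(z)}{q_d(z)}\Big|,\qquad \Gamma_d=\sup_{\Re z\ge0}\big(1+\|w_d(z)\|^2\big)^{1/2},\qquad \varphi_d=1-\frac{q_d}{p_d}=\gamma_d^\top w_d .$$

We have $\Theta_d\ge1$, and $\Theta_d<\infty$ exactly when $M_d$ is stable. We write $\|\varphi_d\|_\infty$ for the supremum of $|\varphi_d|$ on the imaginary axis.

**Lemma 3.1.** *If $\|\varphi_d\|_\infty<1$, then $\Theta_d\le(1-\|\varphi_d\|_\infty)^{-1}$. If $W(\widehat M_d)\subseteq\{\Re z\le-\widehat\alpha\}$ with $\widehat\alpha>0$, then*

$$\Theta_d\le1+\varepsilon\,\frac{1+\varepsilon}{1-\varepsilon}\,\frac{\|A\|}{\widehat\alpha}.\tag{3.2}$$

*Proof.* The function $\varphi_d$ has no poles in $\Re z\ge0$ and vanishes at infinity, so the maximum principle gives the first claim. For the second, (2.9) gives $p_d/q_d=1+h_de_{d-1}^\top(z-M_d)^{-1}\gamma_d$. Moreover, $\|(z-M_d)^{-1}\|\le\|Z_d\|\|Z_d^{-1}\|/\widehat\alpha$ for $\Re z\ge0$. ∎

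### 3.1. Distance from the Arnoldi approximation

We work with integrals along the imaginary axis, in the spirit of [2]. Write $\mathcal J[f]=\frac1{2\pi}\int_{\mathbb R}f(i\omega)\,d\omega$. For real stable $C$ and real $y$, the solution of $CY+YC^\top+yy^\top=0$ is $\mathcal J[xx^*]$ with $x(z)=(z-C)^{-1}y$. If $W(C)\subseteq\{\Re z\le-\alpha\}$, the following standard facts hold:

$$\|CZ+ZC^\top\|_F\ge2\alpha\|Z\|_F,\qquad \mathcal J\big[\|(z-C)^{-1}y\|^2\big]\le\frac{\|y\|^2}{2\alpha},\tag{3.3}$$

$$\mathcal J\big[(z-C)^{-1}f(-z)\big]=f(-C),\qquad \|f(-C)\|\le\sup_{\Re z\ge\alpha}|f(z)|.\tag{3.4}$$

In (3.4), $f$ is rational and bounded on $\Re z\ge0$. The first relation is Cauchy's formula and also requires $f(\infty)=0$. The second is von Neumann's inequality.

**Proposition 3.2.** *Let $M_d$ be stable, and put $\nu=\min\{\kappa,(1+b)\sqrt\kappa\}$ and $\mu_d=\Theta_d(1+\widehat\varepsilon\nu\Theta_d)$. Then*

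$$\|R_d^{\rm sk}\|_F\le\sqrt{1+2\widehat\varepsilon^{\,2}}\;\mu_d\|R_d^{\rm full}\|_F,\qquad \|X-X_d^{\rm sk}\|\le(1+2\widehat\varepsilon\kappa\mu_d)\|X-X_d^{\rm full}\|.\tag{3.5}$$

*Proof.* We drop the subscript $d$ and set $g=hYe_{d-1}$ and $\widetilde g=h\widetilde Ye_{d-1}$. By (2.1) and (2.8),

$$R^{\rm full}=u(Ug)^\top+(Ug)u^\top,\qquad R^{\rm sk}=\widetilde u(U\widetilde g)^\top+(U\widetilde g)\widetilde u^\top .$$

Since $u\perp U$, we get $\|R^{\rm full}\|=\|g\|$, $\|R^{\rm full}\|_F^2=2\|g\|^2$ and $\|R^{\rm sk}\|_F^2\le(2+4\widehat\varepsilon^{\,2})\|\widetilde g\|^2$. Subtracting the equations (3.1) gives

$$H(\widetilde Y-Y)+(\widetilde Y-Y)H^\top=-\gamma\widetilde g^\top-\widetilde g\gamma^\top,$$

so $\|X^{\rm sk}-X^{\rm full}\|_F\le\widehat\varepsilon\|\widetilde g\|/\alpha$. Also $\|g\|=\|R^{\rm full}\|\le2\|A\|\|X-X^{\rm full}\|$. Both claims therefore follow from $\|\widetilde g\|\le\mu\|g\|$, which we now prove.

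By (2.3) and (2.9), $he_{d-1}^\top(z-H)^{-1}e_0=1/p(z)$ and $he_{d-1}^\top(z-M)^{-1}e_0=1/q(z)$. The latter gives $(z-M)^{-1}e_0=(z-H)^{-1}(e_0+\gamma/q(z))$. The integral representation and (3.4) then yield $g=p(-H)^{-1}e_0$ and

$$\widetilde g=\mathcal J\Big[\frac{(z-M)^{-1}e_0}{q(-z)}\Big]=\frac pq(-H)\,g+\mathcal J\Big[\frac{(z-H)^{-1}\gamma}{|q(z)|^2}\Big].\tag{3.6}$$

The first term has norm at most $\Theta\|g\|$.

For the second, let $\chi(z)=w(z)^\top g$. For imaginary $z$, multiply $(z-H)Y+Y(-z-H^\top)=e_0e_0^\top$ by $w(z)^\top$ on the left and by $\overline{w(z)}$ on the right. This gives $|p(z)|^{-2}=2\Re\chi(z)$, hence $|q|^{-2}\le2\Theta^2|\chi|$.

The function $\chi$ is the Laplace transform of $u^\top Av(\tau)$, where $v(\tau)=Ue^{\tau H}g$. For real $v$ we have $|u^\top Av|^2\le\nu^2\alpha\,(-v^\top Av)$. With $\kappa$ in place of $\nu$ this follows from $|u^\top Av|\le\|A\|\|v\|$. With $(1+b)\sqrt\kappa$ it follows from (A.1) applied to $B=-A$. Since $\int_0^\infty(-v^\top Av)\,d\tau=\|g\|^2/2$, Plancherel's theorem gives $\mathcal J[|\chi|^2]\le\nu^2\alpha\|g\|^2/2$. By Cauchy–Schwarz and (3.3), the second term in (3.6) has norm at most $\Theta^2\widehat\varepsilon\nu\|g\|$. ∎

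### 3.2. An explicit error bound

A direct argument gives a closed form for every shape of $W(A)$.

**Proposition 3.3.** *Let $M_d$ be stable and $\sigma_d=3\Theta_d\Gamma_d\sqrt{1+\widehat\varepsilon^{\,2}}$. Then*

$$\|X-X_d^{\rm sk}\|_F\le\frac1\alpha\Big(\sigma_d\rho^{-d}+\tfrac12\sigma_d^2\rho_0^{-2d}\Big)\le\frac{\sigma_d^2}{\alpha}\rho^{-d}.$$

*Proof.* We have $K_{d+1}=|p_d|^2(1+\|w_d\|^2)$ and $K_1=1$. Thus (2.6) gives

$$\|\widetilde u_d\|/|q_d(z)|\le\sigma_d|\Phi(z)|^{-d}\qquad(\Re z\ge0).\tag{3.7}$$

Let $x(z)=(z-A)^{-1}c$. By (2.8),

$$r(z):=x(z)-U_d(z-M_d)^{-1}e_0=(z-A)^{-1}\widetilde u_d/q_d(z).$$

Then $X-X_d^{\rm sk}=E_1+E_1^*-E_2$, with $E_1=\mathcal J[rx^*]$ and $E_2=\mathcal J[rr^*]$.

The function $r$ is analytic in $\Re z\ge0$ and is $O(|z|^{-2})$, so $\mathcal J[r]=0$. It follows that

$$AE_1+E_1A^\top=-\mathcal J\big[\widetilde u_dx^*/q_d+rc^\top\big]=-\widetilde u_d\big(q_d(-A)^{-1}c\big)^\top .$$

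Now (3.3), (3.4), (3.7) and (2.4) give $\|E_1\|_F\le\sigma_d\rho^{-d}/(2\alpha)$ and $\|E_2\|_F\le\sigma_d^2\rho_0^{-2d}/(2\alpha)$. The last inequality of the proposition uses $\rho\le\rho_0^2$ and $\sigma_d\ge3$. ∎

## 4. Theoretical investigation

It remains to find steps at which $\Theta_d$ and $\Gamma_d$ are moderate.

### 4.1. On the stability of the projected problem

A very small distortion can already spoil a prescribed step.

**Example 4.1.** Let $A=-\operatorname{diag}(1,\kappa)$ with $\kappa>1$, $c=(\sqrt\kappa,1)^\top/\sqrt{1+\kappa}$ and $v=-Ac/\|Ac\|$. Put $\varepsilon=c^\top v=2\sqrt\kappa/(1+\kappa)$, and let $Q$ be the reflection exchanging $c$ and $v$. Then $S=(I-\varepsilon Q)^{1/2}$ satisfies (2.7), and $c^\top S^\top SAc=0$. Thus $\widehat M_1=M_1=0$, and the projected equation has no solution.

By Lemma 2.2, however, all steps share the single constraint $\|F\|\le\widehat\varepsilon$. We exploit this by averaging $\|\varphi_d\|_\infty$ over $d$ with the weights $p_d(0)^2$. A direct estimate of $\varphi_d$ would lose a logarithm through the triangular truncation of $F$. We estimate $\varphi_d'$ instead, because differentiation replaces $F$ by a commutator whose truncation can be controlled.

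The first lemma treats a range of steps on which $K_d(z)$ is roughly constant.

**Lemma 4.2.** *Let $z\notin W(A)$, and suppose that $z-W(A)$ lies in a closed sector with vertex $0$ and opening $2\vartheta<\pi$. Let $I=\{l,\dots,l'\}\subseteq\{1,\dots,D\}$ satisfy $K_{l'}(z)\le4^6K_l(z)$. Then*

$$\sum_{d\in I}\frac{|\varphi_d'(z)|^2}{\|w_d(z)\|^2}\lesssim\frac{\widehat\varepsilon^{\,2}\sec^8\vartheta}{\delta(z)^2}.$$

*Proof.* We omit the argument $z$. Put $v_d=(z-T_d)^{-1}P_d$ and $\tau_d=p_d'/p_d$. Differentiating the two expressions for $w_d$ in (2.3) gives

$$w_d'=-v_d/p_d,\qquad (v_d)_j=(\tau_d-\tau_j)p_j\quad(j<d).\tag{4.1}$$

Choose $\psi$ so that $B=e^{-i\psi}(z-T)$ has its field of values in $\{|\arg\lambda|\le\vartheta\}$. The $v_d$ are the Galerkin approximations of Appendix A for $B$ and the right-hand side $e^{-i\psi}P_{D+1}$. The energy norm satisfies

$$\|y\|_B^2\ge\delta\cos\vartheta\,\|y\|^2,\qquad \|v_d\|_B^2\le\|v_d\|\|P_d\|\le\|P_d\|^2/\delta .$$

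For an interval $J=\{k,\dots,k'\}\subseteq I$, let $E(J)=\|v_{k'}-v_k\|_B$. In particular, $E(I)\lesssim\|P_l\|/\sqrt\delta$.

For $d\in J$, (4.1) gives $\Pi_k(v_d-v_k)=(\tau_d-\tau_k)P_k$. Lemma A.1 with two increments gives $\|v_d-v_k\|_B\le2\sec\vartheta\,E(J)$. Therefore

$$\max_{d\in J}|\tau_d-\tau_k|\le\frac{2\sec^{3/2}\vartheta}{\sqrt\delta\,\|P_l\|}E(J).\tag{4.2}$$

Let $Z_J=(F_{jd}(\tau_d-\tau_j))_{j,d\in J}$, and let $C_J$ be its strictly upper triangular part. The matrix $Z_J$ is the commutator of a principal submatrix of $F$ with $\operatorname{diag}(\tau_d-\tau_k)$. Its norm is thus at most $2\widehat\varepsilon$ times the right-hand side of (4.2). We claim that

$$\|C_J\|\lesssim\frac{\widehat\varepsilon\sec^4\vartheta}{\sqrt\delta\,\|P_l\|}E(J).\tag{4.3}$$

If $E(J)=0$, then $C_J=0$ by (4.2). Otherwise put $k_1=k$ and, as long as such an index exists, let $k_{i+1}$ be the first $d>k_i$ in $J$ with $\|v_d-v_{k_i}\|_B>E(J)/2$. The indices $k_i$ are the left endpoints of a partition of $J$ into $m\ge2$ intervals $J_i$, each with $E(J_i)\le E(J)/2$.

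Apply Lemma A.1 to $k_1,\dots,k_m,k'$. It gives $(m-1)/4\le2m^\beta\sec^2\vartheta$, so $m^{1-\beta}\le16\sec^2\vartheta$. Since $1-\beta\ge(1-\sin\vartheta)/2\ge\frac14\cos^2\vartheta$, we conclude that $\lceil\log_2m\rceil\lesssim\sec^{5/2}\vartheta$.

Now use the dyadic splitting familiar from the Rademacher–Menshov theorem. Repeated bisection of the list $J_1,\dots,J_m$ writes the strictly block upper triangular part of $Z_J$ as a sum of $\lceil\log_2m\rceil$ matrices. Each consists of submatrices of $Z_J$ in disjoint rows and columns, so each has norm at most $\|Z_J\|$. The rest of $C_J$ is the direct sum of the $C_{J_i}$. Hence

$$\|C_J\|\le aE(J)+\max_i\|C_{J_i}\|,$$

where $a$ is an absolute multiple of $\widehat\varepsilon\sec^4\vartheta/(\sqrt\delta\|P_l\|)$. Induction on the length of $J$ gives $\|C_J\|\le2aE(J)$, which is (4.3).

Finally, let $y$ be the restriction of $P_{l'}$ to the coordinates in $I$. By Lemma 2.2 and (4.1),

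$$\gamma_d^\top v_d=(F^\top v_l)_d+(\tau_d-\tau_l)(F^\top P_l)_d+(C_I^\top y)_d\qquad(d\in I).$$

Use $\|v_l\|\le\|P_l\|/\delta$, (4.2), (4.3) and $\|y\|\le64\|P_l\|$. Each of the three terms then has $\ell^2(I)$-norm $\lesssim\widehat\varepsilon\sec^4\vartheta\,\|P_l\|/\delta$. The lemma follows because $|\varphi_d'|/\|w_d\|=|\gamma_d^\top v_d|/\|P_d\|$ and $\|P_d\|\ge\|P_l\|$. ∎

The ranges and weights in Lemma 4.2 depend on $z$. The next lemma allows us to pass to the common weights $p_d(0)^2$. Put $t_0=(1+b)^3\alpha$, and let $Q(t)=(1+t/\alpha)^2$ for $0<t<t_0$ and $Q(t)=1$ for $t\ge t_0$.

**Lemma 4.3.** *Let $\mathcal I=\{d_0,\dots,d_1\}\subseteq\{1,\dots,D\}$ satisfy $K_{d_1}(0)\le2K_{d_0}(0)$, and let $t>0$. Then $\mathcal I$ can be partitioned into intervals $I_1,\dots,I_m$, on each of which $K_d(t)$ varies by a factor of at most $4$, such that*

$$\sum_{k=1}^m\max_{d\in I_k}\,p_d(0)^2\|w_d(t)\|^2\lesssim Q(t)K_{d_0}(0).$$

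*Proof.* Start $I_1$ at $d_0$. Start a new interval whenever $K_d(t)$ reaches four times its value at the start of the current one. By (2.5) with $(z,\zeta)=(0,t)$, we have $4^{m-1}\le2^{(1+t/\alpha)^2}$, so $m\le1+\frac12(1+t/\alpha)^2$.

Put $y_d=p_d(0)w_d(t)$. Since $h_dp_d(0)e_{d-1}=-T_dP_d(0)$,

$$y_d=P_d(0)-v_d,\qquad v_d:=t(t-T_d)^{-1}P_d(0).$$

Thus $\|v_d\|\le\|P_d(0)\|$ and $\|y_d\|^2\le8K_{d_0}(0)$ for $d\in\mathcal I$. Together with the bound on $m$, this settles the case $t<t_0$.

Let $t\ge t_0$, and let $j_k\in I_k$ attain the $k$th maximum. Set $j_{-1}=j_0=0$ and $y_0=v_0=P_0=0$. By construction, $K_{j_k}(t)\ge4K_{j_{k-2}}(t)$. As $y_{j_k}$ is a multiple of $P_{j_k}(t)$, at least three quarters of its squared norm lie in the coordinates $j\ge j_{k-2}$. The vector $y_{j_{k-2}}$ vanishes there. Hence

$$\tfrac34\|y_{j_k}\|^2\le\|y_{j_k}-y_{j_{k-2}}\|^2\le2\|P_{j_k}(0)-P_{j_{k-2}}(0)\|^2+2\|v_{j_k}-v_{j_{k-2}}\|^2 .\tag{4.4}$$

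We sum over all $k$ of one parity. The increments of $P_d(0)$ have disjoint supports, so their squared norms add up to at most $K_{d_1}(0)$.

The $v_d$ are the Galerkin approximations for $B=t-T$ and the right-hand side $tP_{D+1}(0)$. We have $\|y\|_B^2\ge t\|y\|^2$ and $\|v_d\|_B^2\le tK_d(0)$. By the definition of $b$, the half-opening $\vartheta$ of the sector containing $W(B)$ can be taken to satisfy

$$\tan\vartheta\le\max_{\xi>0}\frac{b\sqrt{\alpha\xi}}{t+\xi}=\frac b2\sqrt{\frac\alpha t}\le\frac12\Big(\frac\alpha t\Big)^{1/6}.$$

The exponent in Lemma A.1 is therefore $\beta\le(\alpha/t)^{1/6}$. Since $m\le3(t/\alpha)^2$, we get $m^\beta\lesssim1$. That lemma now bounds the sum of the $\|v_{j_k}-v_{j_{k-2}}\|^2$ by an absolute multiple of $K_{d_1}(0)$. Adding (4.4) over both parities completes the proof. ∎

**Proposition 4.4.** *Every set of $L$ consecutive integers in $\{1,\dots,D\}$ contains an index $d$ with*

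$$\|\varphi_d\|_\infty\lesssim\widehat\varepsilon\Lambda\qquad\text{and}\qquad\Gamma_d^2\lesssim(1+b)^2L .$$

*Proof.* Let $d_0$ be the first of these integers. By (2.6), $K_{d_0+L}(0)\ge2K_{d_0}(0)$. Let $d_1\ge d_0$ be minimal with $K_{d_1+1}(0)\ge2K_{d_0}(0)$. Then $\mathcal I=\{d_0,\dots,d_1\}$ has at most $L$ elements and satisfies the hypothesis of Lemma 4.3. Moreover,

$$\Sigma:=\sum_{d\in\mathcal I}p_d(0)^2\ge K_{d_0}(0).$$

Write $\langle a_d\rangle=\Sigma^{-1}\sum_{d\in\mathcal I}p_d(0)^2a_d$ for the weighted average.

Fix $t>0$ and take the partition of Lemma 4.3. In (2.5) with $(z,\zeta)=(t,it)$ we have $R\le(1+\sqrt2)^2<6$. Thus Lemma 4.2 applies at $z=it$ on every $I_k$. With the two points exchanged, (2.5) gives $\|w_d(it)\|\le(1+\sqrt2\,t/\delta(it))\|w_d(t)\|$. The two lemmas and Cauchy–Schwarz now yield

$$\langle|\varphi_d'(it)|\rangle\le\langle|\varphi_d'(it)|^2\rangle^{1/2}\lesssim\widehat\varepsilon\Big(1+\frac t{\delta(it)}\Big)\frac{\sec^4\vartheta\,\sqrt{Q(t)}}{\delta(it)},\tag{4.5}$$

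where $2\vartheta$ is the opening of a sector containing $it-W(A)$.

For $\lambda\in W(A)$ put $\xi=-\Re\lambda$. Then $\Re(it-\lambda)=\xi>0$ and $\Im(it-\lambda)\ge t-b\sqrt{\alpha\xi}$. Suppose the imaginary part is at least $-a\xi$ for all such $\lambda$, with some $a\ge0$. Then we may take $2\vartheta=\pi/2+\arctan a$, which gives $\sec\vartheta\le2(1+a)$.

For $t<t_0$, take $a=b$ and use (2.2). The right-hand side of (4.5) is then $\lesssim\widehat\varepsilon(1+b)^6/\alpha$.

For $t\ge t_0$, we have $t-b\sqrt{\alpha\xi}\ge t-\sqrt{t\xi}\ge-\xi/4$, so we may take $a=1/4$. Also $|it-\lambda|\ge\max\{\xi,t-\sqrt{t\xi}\}\ge t/4$. The right-hand side of (4.5) is then $\lesssim\widehat\varepsilon/t$.

For $t\ge2\|A\|$, (2.3) gives $\|w_d(it)\|\le1$ and thus $|\varphi_d(it)|\le\widehat\varepsilon$. Since $\varphi_d$ has real coefficients,

$$\langle\|\varphi_d\|_\infty\rangle\le\widehat\varepsilon+\int_0^{2\|A\|}\langle|\varphi_d'(it)|\rangle\,dt\lesssim\widehat\varepsilon\big((1+b)^9+\log\kappa\big).$$

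The indices at which $\|\varphi_d\|_\infty$ exceeds twice its average carry less than half of the weight. So do those with $p_d(0)^2<\Sigma/(2L)$. Take $d\in\mathcal I$ outside both sets. It satisfies the first assertion, and $\|w_d(0)\|^2=K_d(0)/p_d(0)^2\le4L$. By (2.5) and (2.2), $\|w_d(z)\|\le(2+b)\|w_d(0)\|$ for $\Re z\ge0$, which gives the second. ∎

### 4.2. Convergence analysis

We can now prove the main result. Recall that $\mu_d=\Theta_d(1+\widehat\varepsilon\nu\Theta_d)$ with $\nu=\min\{\kappa,(1+b)\sqrt\kappa\}$.

**Theorem 4.5.** *There are absolute constants $c_0,C>0$ with the following property. Let $A$ be negative definite and let $S$ satisfy (2.7). Let $\mathbb E$ be a compact convex set in the left half-plane that contains $W(A)$, and let $f_k(\tau)$ be the Faber coefficients of $e^{\tau z}$ on $\mathbb E$.*

*(a) At every step $d\le D$ at which $\widehat M_d$ is stable, the estimates (3.5) hold, and*

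$$\|X-X_d^{\rm sk}\|\le8(1+2\widehat\varepsilon\kappa\mu_d)\sum_{k\ge d}\int_0^\infty e^{-\alpha\tau}|f_k(\tau)|\,d\tau .\tag{4.6}$$

*If $\widehat M_d$ is negative definite, then $\Theta_d$ satisfies (3.2).*

*(b) Suppose that*

$$\varepsilon\le\frac{c_0}{(1+b)^9+\log\kappa}.\tag{4.7}$$

*Then every set of $L$ consecutive steps in $\{1,\dots,D\}$ contains a step $d$ at which $\widehat M_d$ is stable and $\Theta_d\le1+C\varepsilon\Lambda\le2$. At this step $X_d^{\rm sk}$ is well defined and positive semidefinite. It satisfies (3.5), (4.6) and*

$$\|X-X_d^{\rm sk}\|_F\le C\,\frac{(1+b)^2L}{\alpha}\,\rho^{-d}.\tag{4.8}$$

*Proof.* The analysis of Simoncini and Druskin [14], in the form recalled in [12, Section 4.2], gives

$$\|X-X_d^{\rm full}\|\le8\sum_{k\ge d}\int_0^\infty e^{-\alpha\tau}|f_k(\tau)|\,d\tau .$$

Since $\widehat M_d$ and $M_d$ are similar, (a) follows from Proposition 3.2 and Lemma 3.1.

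For (b), take the step provided by Proposition 4.4. If $c_0$ is small enough, then $\widehat\varepsilon\le2\varepsilon$ and $\|\varphi_d\|_\infty\le1/2$. Lemma 3.1 gives $\Theta_d\le1+2\|\varphi_d\|_\infty$, and in particular stability. Proposition 3.3 gives (4.8). ∎

The gaps between good steps cost only a constant factor.

**Corollary 4.6.** *If (4.7) holds and $D\ge L$, then some $d\in\{D-L+1,\dots,D\}$ satisfies*

$$\|X-X_d^{\rm sk}\|_F\lesssim\frac{(1+b)^2L}{\alpha}\rho^{-D}.$$

*For symmetric $A$, condition (4.7) reads $\varepsilon\le c_0/(1+\log\kappa)$, we have $L\le\sqrt\kappa+1$, and*

$$\|X-X_d^{\rm sk}\|_F\lesssim\frac{\sqrt\kappa}{\alpha}\left(\frac{\sqrt{\widehat\kappa}-1}{\sqrt{\widehat\kappa}+1}\right)^{D},\qquad\widehat\kappa=\frac{\kappa+1}2 .$$

*Proof.* By (2.4), $\rho^{L-1}\le\rho_0^{2(L-1)}\le e^4$. In the symmetric case $W(A)=[-\kappa\alpha,-\alpha]$. Hence $\rho_0=(\sqrt\kappa+1)/(\sqrt\kappa-1)\ge e^{2/\sqrt\kappa}$, and $\rho$ is the same quotient with $\widehat\kappa$ in place of $\kappa$. ∎

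The last rate is the one obtained in [14] for full Arnoldi. Unlike (1.2), our bounds have prefactors that depend polynomially on $\kappa$. In return, their rate does not depend on the sketch. By (3.5), the good steps also inherit any superlinear convergence of full Arnoldi.

The algorithm does not have to identify the good steps. It monitors $\|SR_d^{\rm sk}S^\top\|_F$, which by (2.7) lies within the factors $1\pm\varepsilon$ of $\|R_d^{\rm sk}\|_F$. It is enough to test this quantity at every step with a nonsingular projected equation.

The theorem applies to any random sketch on the event (2.7). For example, a Gaussian sketch satisfies (2.7) with probability $1-\eta$ for $s=O(\varepsilon^{-2}(D+\log(1/\eta)))$; see [11]. For bounded $b$ and fixed $\eta$, condition (4.7) thus asks for $O(D\log^2(2\kappa))$ rows. A distortion of order $\kappa^{-1/2}$ would ask for $O(D\kappa)$.

### 4.3. Sharpness of the condition on the embedding

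Example 4.1 shows that part (b) cannot be extended to every step. We now show that, beyond a threshold of the type (4.7), good steps may cease to exist.

**Theorem 4.7.** *There is an absolute constant $C$ such that the following holds.*

*(i) For every sufficiently large $\kappa_*$ there is $d_*$ with this property. For each $D\ge d_*$ there are a symmetric negative definite $A$ with $\kappa\le\kappa_*$, a unit vector $c$, and a matrix $S$ satisfying (2.7) with $\varepsilon\le C/\log\kappa_*$, for which the sketched equation in (3.1) has no solution at any step $d_*\le d\le D$.*

*(ii) For every sufficiently large $b_*$, the same holds with a normal negative definite $A$ satisfying $b\le b_*$, and with $\varepsilon\le C/\sqrt{b_*}$.*

*Proof.* We take $n=D+1$, $c=e_0$, and $A$ tridiagonal with unit subdiagonal, so that $u_j=e_j$. Let $N$ be a real unit upper triangular matrix and put $S=N^{-1}$. The columns of $N$ are orthonormal in the sketched inner product, so $q_d=\sum_jN_{jd}p_j$. If the singular values of $N$ are $1+O(\eta)$ with $\eta$ small, then (2.7) holds with $\varepsilon=O(\eta)$.

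Suppose that $q_d(z)=0$ for some $z\in i\mathbb R$. Multiply the sketched equation by $P_d(z)^\top$ on the left and by $\overline{P_d(z)}$ on the right. By (2.9), the result is $1=0$. It therefore suffices to choose $N$ so that every $q_d$ with $d\ge d_*$ has a zero on the imaginary axis.

*Proof of (i).* We use the classical fact that an analytic function with bounded imaginary part can have a logarithmically large real part. Let

$$\eta^4=\frac{4}{\kappa_*-1},\qquad \ell=\log\frac1\eta,\qquad A=\operatorname{tridiag}(1,-2-\eta^4,1).$$

Then $\kappa\le\kappa_*$, and

$$p_j(z)=\frac{\zeta^{j+1}-\zeta^{-j-1}}{\zeta-\zeta^{-1}},\qquad \zeta+\zeta^{-1}=z+2+\eta^4,\quad|\zeta|>1 .$$

As $\eta\to0$, the points $z_0=0$ and $z_1=i\eta^2$ correspond to $\zeta_0=1+\eta^2(1+o(1))$ and $\zeta_1=1+e^{i\pi/4}\eta(1+o(1))$. Put $\xi_k=\zeta_k^{-2}$ and consider, for real $x_1,x_2,x_3$,

$$f(\xi)=\frac1\ell\left(x_1\log\frac1{1-(1-\eta^2)\xi}+x_2\log\frac1{1-(1-\eta)\xi}+x_3\frac{\eta\xi}{1-(1-\eta)\xi}\right).$$

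We impose

$$f(\xi_0)=-\arctan\zeta_0,\qquad f(\xi_1)=\arctan(1/\zeta_1).\tag{4.9}$$

Take the first equation, the real part of the second, and $\ell$ times its imaginary part. These form a real linear system with bounded right-hand side and with matrix

$$\begin{bmatrix}2&1&0\\1&1&0\\O(1)&O(1)&\Im\dfrac1{1+2e^{i\pi/4}}\end{bmatrix}+o(1).$$

For small $\eta$ it has a solution bounded independently of $\eta$. Hence $|\Im f|\lesssim1/\ell$ on the closed unit disk.

Let

$$V(\xi)=\begin{bmatrix}\cos f(\xi)&-\sin f(\xi)\\ \sin f(\xi)&\cos f(\xi)\end{bmatrix}=\sum_{k\ge0}V_k\xi^k .$$

The $V_k$ are real, $V_0=I$ and $\sum\|V_k\|<\infty$. On the disk, $\|V(\xi)^{\pm1}\|=e^{|\Im f(\xi)|}$. Let $N^\top$ be the leading $n\times n$ section of the block lower triangular Toeplitz matrix with symbol $V$. It is unit lower triangular, and its inverse is the section with symbol $V^{-1}$. Its singular values are therefore $1+O(1/\ell)$.

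For fixed $\eta$ and $z\in\{z_0,z_1\}$, as $j\to\infty$,

$$\begin{bmatrix}q_{2j}\\q_{2j+1}\end{bmatrix}=\sum_{k=0}^jV_k\begin{bmatrix}p_{2j-2k}\\p_{2j-2k+1}\end{bmatrix}=\frac{\zeta^{2j+1}}{\zeta-\zeta^{-1}}V(\zeta^{-2})\begin{bmatrix}1\\ \zeta\end{bmatrix}+O(1).$$

By (4.9), $q_d(z_0)$ stays bounded for odd $d$, and $q_d(z_1)$ stays bounded for even $d$. Meanwhile $|p_d(z_k)|\to\infty$ and $p_{d-1}(z_1)/p_{d-2}(z_1)\to\zeta_1\notin\mathbb R$. We can therefore cancel these bounded values by subtracting from $q_d$ a real combination of $p_{d-1}$ and $p_{d-2}$ whose coefficients tend to zero. Do this for all $d\ge d_*$. Only two diagonals of $N$ change, and the change has norm at most $1/\ell$ if $d_*$ is large enough, independently of $n$. Since $\ell\sim\frac14\log\kappa_*$, (i) follows.

*Proof of (ii).* Let $m$ be a multiple of $12$ with $b_*/4\le m\le b_*/2$. Let $A$ have diagonal $-1/m$, subdiagonal $1$ and superdiagonal $-1$. Then $A$ is normal, $\alpha=1/m$ and $b\le2m$. Moreover,

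$$p_j(z)=\frac{\zeta^{j+1}-(-\zeta)^{-j-1}}{\zeta+\zeta^{-1}},\qquad \zeta-\zeta^{-1}=z+\frac1m .$$

For each $l\ge1$, distribute the angles $\psi=2\pi k/m$, $m/12<k\le m/6$, among the steps $lm\le d<(l+1)m$, using each angle twelve times. For a step $d$ with angle $\psi$, take $\zeta=e^{r+i\psi}$ with $2\sinh r\cos\psi=1/m$. Then $0<r\le1/m$, and the corresponding $z$ is imaginary.

Let $\gamma_d$ have entries $xe^{-ij\psi}+\bar xe^{ij\psi}$ for $(l-1)m\le j<lm$, and zeros elsewhere. Then

$$\gamma_d^\top w_d(z)=x\sigma_-+\bar x\sigma_+,\qquad \sigma_\pm=\sum_{j=(l-1)m}^{lm-1}e^{\pm ij\psi}\frac{p_j(z)}{p_d(z)} .$$

For fixed $m$ and $d\to\infty$, we have $p_j/p_d=\zeta^{j-d}+o(1)$ in these sums. Hence $|\sigma_-|\ge me^{-2}-o(1)$, and summing a geometric series gives $|\sigma_+|\le2+o(1)$. For large $m$ and $d\ge d_*(m)$, it follows that $|\sigma_-|-|\sigma_+|\ge m/8$. Some $x$ with $|x|\le8/m$ then gives $\gamma_d^\top w_d(z)=1$, that is, $q_d(z)=0$. For this choice, $\|\gamma_d\|\le16/\sqrt m$.

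Set $\gamma_d=0$ for $d<d_*$, and let $N$ have columns $e_d-\gamma_d$. Vectors $\gamma_d$ belonging to different pairs $(l,\psi)$ are orthogonal. Thus $\|N-I\|\le16\sqrt{12/m}$, which proves (ii). ∎

The embeddings in this proof are square. To obtain $s\ll n$, replace $A$ by $A\oplus(-\alpha I)$ and pad $c$ and $S$ with zeros. This changes neither $\kappa$, $b$ nor the projected equations.

## 5. Conclusions

The sketched Arnoldi method for (1.1) converges at the rate of full Arnoldi along a sequence of steps with bounded gaps, and the embedding property with distortion (4.7) is all that is needed. For matrices with bounded $b$, including all symmetric ones, the largest distortion for which this holds is of exact order $1/\log\kappa$.

Some questions remain. The correct power of $b$ lies between $1/2$ and $9$, and we have not optimized the absolute constants. Like the convergence theorem of [12], our analysis is restricted to right-hand sides of rank one. It also does not cover a fixed distortion such as $\varepsilon=1/\sqrt2$, which works well in the experiments of [12]. By Theorem 4.7, a general guarantee in that regime must use more about the sketch than (2.7).

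## Appendix A. Nested Galerkin approximations

Let $B$ be a complex matrix with $W(B)\subseteq\{\lambda\ne0:|\arg\lambda|\le\vartheta\}$, where $\vartheta<\pi/2$. Put $B_0=(B+B^*)/2$ and $\|y\|_B^2=y^*B_0y$. Then $B_0^{-1/2}BB_0^{-1/2}=I+iC$, with $C$ Hermitian and $\|C\|\le\tan\vartheta$. We have $\|I+iC\|\le\sec\vartheta$ and $\|I-\cos^2\vartheta\,(I+iC)\|\le\sin\vartheta$. Hence

$$|y^*Bx|\le\sec\vartheta\,\|x\|_B\|y\|_B,\tag{A.1}$$

$$y^*Bx=0\quad\Longrightarrow\quad|y^*B_0x|\le\sin\vartheta\,\|x\|_B\|y\|_B.\tag{A.2}$$

For a right-hand side $f$, the Galerkin approximations $v_d\in\operatorname{range}\Pi_d$ are defined by $\Pi_d(Bv_d-f)=0$, with $v_0=0$.

The next lemma is a coercive case of the relaxed quasi-orthogonality discovered by Feischl [6]. An explicit exponent of this form appears in Gantumur [7]. We include a proof to have the constants we need.

**Lemma A.1.** *Let $\beta=\log_2(1+\sin\vartheta)<1$. For $d_0\le d_1\le\dots\le d_m$,*

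$$\sum_{k=1}^m\|v_{d_k}-v_{d_{k-1}}\|_B^2\le2m^\beta\sec^2\vartheta\,\|v_{d_m}-v_{d_0}\|_B^2 .$$

*Proof.* Let $\mathcal V_k=\operatorname{range}\Pi_{d_k}$ and $x_k=v_{d_k}-v_{d_{k-1}}\in\mathcal V_k$. Then $y^*Bx_k=0$ for all $y\in\mathcal V_{k-1}$. Choose $y_k\in x_k+\mathcal V_{k-1}$ such that $y_k^*Bx=0$ for all $x\in\mathcal V_{k-1}$.

It follows that $y_k^*Bx_l=0$ for $k\ne l$, and that $y_k^*By_k=y_k^*Bx_k=x_k^*Bx_k$. In particular, $\|y_k\|_B=\|x_k\|_B$.

If $x$ is a sum of consecutive $y_k$ and $y$ is a sum of later ones, then $y^*Bx=0$. By (A.2), $\|x+y\|_B^2\le(1+\sin\vartheta)(\|x\|_B^2+\|y\|_B^2)$. With $\Sigma=\sum_k\|x_k\|_B^2$, repeated bisection gives

$$\Big\|\sum_ky_k\Big\|_B^2\le(1+\sin\vartheta)^{\lceil\log_2m\rceil}\,\Sigma\le2m^\beta\Sigma .$$

By (A.1),

$$\Sigma=\Re\Big[\Big(\sum_ky_k\Big)^*B\Big(\sum_lx_l\Big)\Big]\le\sec\vartheta\,(2m^\beta\Sigma)^{1/2}\|v_{d_m}-v_{d_0}\|_B,$$

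which proves the claim. ∎

## References

1. B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Math. Acad. Sci. Paris 340 (2005), 855–860.
2. B. Beckermann, *An error analysis for rational Galerkin projection applied to the Sylvester equation*, SIAM J. Numer. Anal. 49 (2011), 2430–2450.
3. L. Burke, S. Güttel and K. M. Soodhalter, *GMRES with randomized sketching and deflated restarting*, arXiv:2311.14206.
4. T. Chen and G. Meurant, *Near-optimal convergence of the full orthogonalization method*, arXiv:2403.07259.
5. A. Cortinovis, D. Kressner and Y. Nakatsukasa, *Speeding up Krylov subspace methods for computing $f(A)b$ via randomization*, SIAM J. Matrix Anal. Appl. 45 (2024).
6. M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp. 91 (2022); arXiv:2008.12198.
7. T. Gantumur, *Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods*, arXiv:2609.16265.
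8. L. Grigori, D. Kressner, N. Shao and I. Simunec, *Restoring similarity in randomized Krylov methods with applications to eigenvalue problems and matrix functions*, arXiv:2601.10248.
9. S. Güttel and M. Schweitzer, *Randomized sketching for Krylov approximations of large-scale matrix functions*, SIAM J. Matrix Anal. Appl. 44 (2023).
10. T. Kővári and Ch. Pommerenke, *On Faber polynomials and Faber expansions*, Math. Z. 99 (1967), 193–206.
11. P.-G. Martinsson and J. A. Tropp, *Randomized numerical linear algebra: foundations and algorithms*, Acta Numer. 29 (2020), 403–572.
12. D. Palitta, M. Schweitzer and V. Simoncini, *Sketched and truncated polynomial Krylov subspace methods: matrix Sylvester equations*, arXiv:2311.16019.
13. D. Palitta, M. Schweitzer and V. Simoncini, *Sketched and truncated polynomial Krylov methods: evaluation of matrix functions*, arXiv:2306.06481.
14. V. Simoncini and V. Druskin, *Convergence analysis of projection methods for the numerical solution of large Lyapunov equations*, SIAM J. Numer. Anal. 47 (2009), 828–843.
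15. E. Timsit, L. Grigori and O. Balabanov, *Randomized orthogonal projection methods for Krylov subspace solvers*, arXiv:2302.07466.
16. T. Zhang and F. Xue, *A fast tangential rational Krylov subspace method with randomized sketching for large Lyapunov matrix equations*, arXiv:2611.33684.
17. Y. Zhou and F. Tisseur, *Ritz-value perturbations under Gaussian sketching*, arXiv:2612.15589.
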